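\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\ep}{\epsilon}

\title{A Short Proof that Perturbed SGD Escapes Saddle-Points\\ under Strong Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Roy, Balasubramanian, Ghadimi and Mohapatra states that, under the strong growth condition, Perturbed Stochastic Gradient Descent (PSGD) reaches $\ep$-local minimizers with $\tO(\ep^{-2})$ stochastic gradients, or with $\tO(d^{1.5}\ep^{-4.5})$ noisy function values. We give one short proof for both oracles. Escape from a saddle-point follows from a single second-moment recursion, and a covering argument counts the iterates. The proof improves the zeroth-order bound to $\tO(d\ep^{-2})$. We also show by example that the first-order statement needs a correction, and we prove two corrected forms. One keeps the original hypotheses, enlarges the perturbation, and lets the batch size depend on $d$. The other keeps the original parameters and assumes that the sampled functions are smooth.
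\end{abstract}

\section{Introduction}

When a model is rich enough to interpolate its data, the noise in its stochastic gradients can shrink together with the true gradient. The Strong Growth Condition (SGC) expresses this property, and under it SGD finds stationary points at the deterministic rate \cite{VBS}. For nonconvex problems
\[
\min_{x\in\R^d}\ \{f(x):=\E_\xi[F(x,\xi)]\},
\]
one also wants to exclude saddle-points. The main theorem of Roy et al.\ \cite[Theorem 3.1]{RBGM} says that PSGD does so at the same rate: with high probability, half of its first $\tO(\ep^{-2})$ iterates are $\ep$-local minimizers. It covers both first-order and zeroth-order oracles.

The proof in \cite{RBGM} uses eighteen lemmas and refers to Jin et al.\ \cite{JNGKJ} for its central step. There, the difference of two coupled runs is split into three sums, which are controlled at all times by an induction on high-probability events. The zeroth-order case needs further concentration bounds for heavy-tailed sums along the trajectory. We replace this by a proof with four lemmas, based on three simplifications.
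\begin{enumerate}[noitemsep]
\item The coupled runs are compared only in mean square. One recursion and Chebyshev's inequality give escape with probability $1/4$. No concentration inequality for vector martingales is needed.
\item The decrease of $f$ is used once, in a telescoping sum over the whole run. A covering argument then counts large gradients and saddle-points together. We need not bound the descent in a successful escape or the ascent in a failed one.
\item The oracle enters only through two estimates on a single minibatch. The rest of the proof is the same for both oracles.
\end{enumerate}

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
Oracle and smoothness & Stated in \cite{RBGM} & Theorem~\ref{th:main}\\ \hline
First-order, only $f$ smooth & $\tO(\ep^{-2})$, $d$ not tracked & $\tO(\ep^{-2})$ for fixed $d$; in general $\tO(d\ep^{-2})$\\
First-order, $F(\cdot,\xi)$ smooth & $\tO(\ep^{-2})$, $d$ not tracked & $\tO(\ep^{-2})$ for all $d$\\
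Zeroth-order, $F(\cdot,\xi)$ smooth & $\tO(d^{1.5}\ep^{-4.5})$ & $\tO(d\ep^{-2})$\\ \hline
\end{tabular}
\caption{Oracle calls of PSGD under SGC. Here $\tO$ hides logarithmic factors. In every row the number of iterations is $\tO(\ep^{-2})$ for all $d$.}
\label{tab}
\end{table}

Table~\ref{tab} lists the results. The theorem of \cite{RBGM} cannot be proved exactly as printed. If only $f$ is smooth, its first-order perturbation is too small, and no choice of perturbation makes the statement uniform in $d$ (Proposition~\ref{pr:ex}). Remark~\ref{rm:compare} compares the two statements parameter by parameter. The separate result of \cite{RBGM} on cubic-regularized Newton's method is not treated here.

\medskip
\textbf{More Related Works.} Quantitative escape by added noise goes back to \cite{GHJY,JGNKJ}. We take the reflection coupling from \cite{JNGKJ}, where a factor $d$ is also paid when the stochastic gradients are not Lipschitz. The principle that a run making little progress stays localized is from \cite{JNJ}. Moment arguments near saddle-points appear in \cite{DKLH,VS}. They follow a single run and give slower rates; \cite{VS} allows noise proportional to the gradient. The zeroth-order estimator is that of \cite{NS}. For noiseless function values, \cite{RTL} adapts the high-probability scheme of \cite{JNGKJ} to two-point estimators and obtains $\tO(d\ep^{-2.5})$ queries, while finite-difference gradients give $\tO(d\ep^{-2})$ \cite{FVP}. Our covering step is the classical proof of F.~Riesz's one-sided maximal inequality. Our example uses the known fact that multiplicative noise can make a saddle-point attractive \cite{ZLSU,CKYG}.

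\section{Preliminaries}

Norms are Euclidean or operator norms, and $\|X\|_{L^q}=(\E\|X\|^q)^{1/q}$. The symbol $\lesssim$ hides an absolute constant. We assume $f\ge f^*$ and write $\Delta=f(x_0)-f^*$. All our assumptions appear in \cite{RBGM}.

\begin{assumption}[Smooth mean]\label{as:f}
$\nabla f$ is $L_G$-Lipschitz and $\nabla^2f$ is $L_H$-Lipschitz.
\end{assumption}

\begin{assumption}[Smooth samples]\label{as:F}
Almost surely, $\nabla F(\cdot,\xi)$ is $L_G$-Lipschitz and $\nabla^2F(\cdot,\xi)$ is $L_H$-Lipschitz.
\end{assumption}

\begin{assumption}[SGC]\label{as:sgc}
For some $\rho\ge1$ and all $x$, we have $\E\nabla F(x,\xi)=\nabla f(x)$ and $\E\|\nabla F(x,\xi)\|^2\le\rho\|\nabla f(x)\|^2$.
\end{assumption}

Thus $\sigma(x)^2:=\E\|\nabla F(x,\xi)-\nabla f(x)\|^2\le(\rho-1)\|\nabla f(x)\|^2$.

\begin{definition}[$\ep$-Local Minimizer]
A point $x$ is an $\ep$-local minimizer if $\|\nabla f(x)\|\le\ep$ and $\lambda_{\min}(\nabla^2f(x))\ge-\sqrt{L_H\ep}$.
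\end{definition}

This is the threshold used in the proofs of \cite{RBGM}. The definition there has $-L_H\sqrt\ep$, which is obtained by replacing $\ep$ with $\min(1,L_H)\ep$.

For smooth samples, SGC passes from gradients to Hessians by Landau's interpolation argument.

\begin{lemma}\label{lm:hess}
Under Assumptions~\ref{as:f}--\ref{as:sgc}, for all $x,w\in\R^d$,
\[
\|\nabla^2F(x,\xi)w\|_{L^2}\le\sqrt\rho\,\Big(\|\nabla^2f(x)w\|+3\sqrt{L_H\|\nabla f(x)\|}\,\|w\|\Big).
\]
\end{lemma}
\begin{proof}
Let $s>0$. Use Taylor's formula for $\nabla F$, then SGC, then Taylor's formula for $\nabla f$:
\begin{align*}
s\|\nabla^2F(x,\xi)w\|_{L^2}
&\le\|\nabla F(x+sw,\xi)\|_{L^2}+\|\nabla F(x,\xi)\|_{L^2}+\tfrac12L_Hs^2\|w\|^2\\
&\le\sqrt\rho\,\big(s\|\nabla^2f(x)w\|+2\|\nabla f(x)\|+L_Hs^2\|w\|^2\big).
\end{align*}
Divide by $s$ and take the infimum over $s$.
\end{proof}

\section{Perturbed Stochastic Gradient Descent}

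\begin{algorithm}[t]
\caption{PSGD, as in \cite{RBGM}}\label{alg}
\textbf{Input:} $x_0$, step size $\eta$, perturbation size $r$, batch size $n_1$, smoothing radius $\nu$.\\
\textbf{For} $t=0,1,\dots$, let $g_t$ be the average of $n_1$ fresh independent copies of $X(x_t)$, where
\begin{align*}
X(x)&=\nabla F(x,\xi) \tag*{(First-order)}\\
X(x)&=\frac{F(x+\nu u,\xi)-F(x,\xi)}{\nu}\,u,\quad u\sim\mathcal N(0,I_d)\text{ independent of }\xi. \tag*{(Zeroth-order)}
\end{align*}
Draw $\theta_t\sim\mathcal N(0,r^2I_d)$ independently and set $x_{t+1}=x_t-\eta(g_t+\theta_t)$.
\end{algorithm}

We analyze Algorithm~\ref{alg} by assigning to each iteration an energy, made of its squared gradient and its squared step. Since $f$ is bounded below, the total energy is small, so few iterations can begin a stretch of large average energy. On the other hand, an iterate that is not an $\ep$-local minimizer begins such a stretch with probability at least $1/4$. This is immediate if its gradient is large. At a saddle-point, two runs with mirrored perturbations separate exponentially fast, so one of them must move.

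The following tail condition from \cite{RBGM} is used only to bound the total energy.

\begin{assumption}\label{as:tail}
For all $x$ and $\tau>0$, $\ \PP(\|\nabla F(x,\xi)-\nabla f(x)\|\ge\tau)\le2e^{-\tau^2/(2\sigma(x)^2)}$.
\end{assumption}

\begin{theorem}\label{th:main}
There is an absolute constant $C$ with the following property. Let Assumptions~\ref{as:f}, \ref{as:sgc} and \ref{as:tail} hold. Given $\ep>0$, $\delta\in(0,1)$, $l\ge1$ and $0<\eta\le1/(2L_G)$, put
\[
c=10^{-3},\qquad G=\frac{c\,\ep}{l^2},\qquad N=\Big\lceil\frac{l}{\eta\sqrt{L_H\ep}}\Big\rceil .
\]
Choose $r$ and an integer $T$ such that
\begin{equation}\label{eq:par}
\frac{2^{-l}}{\eta}\sqrt{\frac{\ep}{L_H}}\le r\le\frac{cG}{\sqrt d},
\qquad
T\ge256\max\Big\{\frac{\Delta}{\eta G^2},\ N\log\frac{3N}{\delta}\Big\},
\end{equation}
and let $p=\log(12T/\delta)$. Suppose that one of the following holds.
\begin{enumerate}[label=\alph*),noitemsep]
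\item The oracle is first-order and $n_1\ge C\big(\rho p+(\rho-1)G^2/r^2\big)$.
\item The oracle is first-order, Assumption~\ref{as:F} holds, and $n_1\ge C\rho(p+l)$.
\item The oracle is zeroth-order, Assumption~\ref{as:F} holds, $0<\nu\le cG/(L_Gd)$, and $n_1\ge C\rho d(p^4+l)$.
\end{enumerate}
Then, with probability at least $1-\delta$, at least half of $x_0,\dots,x_{T-1}$ are $\ep$-local minimizers.
\end{theorem}

\begin{remark}[Rates]
Take $\eta=1/(2L_G)$ and $r=cG/\sqrt d$. The lower bound on $r$ then holds for some $l\lesssim\log(2+dL_G^2/(L_H\ep))$. For $\ep\le L_G^2/L_H$ we may take
\[
T=\tO\Big(\frac{L_G\Delta}{\ep^2}+\frac{L_G}{\sqrt{L_H\ep}}\log\frac3\delta\Big).
\]
The three batch sizes are $\tO(1+(\rho-1)d)$, $\tO(\rho)$ and $\tO(\rho d)$. This gives Table~\ref{tab}.
\end{remark}

\begin{remark}[The parameters of \cite{RBGM}]\label{rm:compare}
Fix $L_G,L_H,\Delta,\delta$ and $\rho>1$. Let $\ep$ be small, and put $\Lambda=\log(1/\ep)$.\footnote{The printed parameters cannot work uniformly in $\delta$. If $\delta\to0$ with $\ep$ fixed, then $\eta\to0$ while $\eta T$ stays bounded, so even a run with exact gradients stays near a saddle-point at which it starts. Our $n_1$ depends on $\log(1/\delta)$, as does the batch size required by \cite[Lemma A.5]{RBGM}.}

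The first-order statement of \cite{RBGM} treats $d$ as a constant and takes
\[
\eta\asymp\Lambda^{-3},\qquad r=\ep^{3/2}\Lambda^{-3},\qquad n_1\asymp\Lambda,\qquad T\asymp\Delta\ep^{-2}\Lambda^{10}.
\]
With $l=2\Lambda$, condition \eqref{eq:par} holds as soon as $\ep^{1.8}\le r\le cG/\sqrt d$ and $T\gg\Delta\ep^{-2}\Lambda^7$. Also $p\asymp\Lambda$. So, for a large enough constant in $n_1$, case b) applies to exactly these parameters. Case a) has exactly the hypotheses of \cite{RBGM}. It applies with the same $\eta$, $n_1$ and $T$ once $r$ is raised to $cG/\sqrt d$.

The zeroth-order statement takes $\eta\asymp1/\Lambda$ and $n_1\asymp d^{1.5}\ep^{-2.5}\Lambda^5$. Case c) admits both for every $d$, and it does not need the assumption of \cite{RBGM} that $F$ is Lipschitz. Our $\nu$ and $T$ agree with the printed ones up to logarithmic factors. So does $r$, once the printed value $r\asymp\ep$ is divided by $\sqrt d$, as in \cite{JNGKJ}. This division is necessary: for $F=f=\sqrt{1+\|x\|^2}$ and large $d$, the perturbation alone forces $\|x_t\|\gtrsim\eta r\sqrt d$ for $t\ge1$, with high probability.
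\end{remark}

The next result explains why cases a) and b) are stated separately. It is not used in the proof of Theorem~\ref{th:main}.

\begin{proposition}\label{pr:ex}
Consider either of the following settings, as $\ep\to0$:
\[
\text{(i)}\ \ d=2,\ K=\ep^{3/2},\ r\le\ep^{3/2};
\qquad\qquad
\text{(ii)}\ \ d=\lceil\ep^{-7}\rceil,\ K=1,\ r\text{ arbitrary}.
\]
There is a problem satisfying Assumptions~\ref{as:f}, \ref{as:sgc} and \ref{as:tail}, with $L_G=L_H=1$, an absolute constant $\rho$, and $K\le\Delta\le17K$, for which the following holds. If $\eta\le1$, $n_1/\eta\le\ep^{-0.05}$ and $T\le K\ep^{-2.05}$, then with probability $1-o(1)$ none of the first-order iterates $x_0,\dots,x_T$ is an $\ep$-local minimizer.
\end{proposition}

Setting (i), with $\delta=\ep$, contradicts the printed first-order statement for any constants depending only on $d,\rho,L_G,L_H$. Setting (ii) shows that no other $r$ makes that statement hold with only polylogarithmic dependence on $d$.

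\section{Summary}

Under SGC, the $\tO(\ep^{-2})$ iteration bound for PSGD follows from a telescoping sum, a mean-square comparison of two runs, and a count. The same argument handles noisy function values at the cost of a factor $\tO(d)$. We do not know the best power of $d$ for the first-order oracle when only $f$ is smooth.

\appendix

\section{Proof of Theorem~\ref{th:main}}

Throughout this section, the hypotheses of Theorem~\ref{th:main} hold and $C$ is large enough.

\medskip
\noindent\textbf{Preliminaries I: one minibatch.} We use two textbook inequalities for the average $\bar X$ of $n$ independent copies of a random vector $X$ in a Euclidean space. In both, $C_0$ is an absolute constant. Bernstein's inequality \cite{Pin} says that if $\|X\|_{L^q}\le qB$ for all $q\ge2$, then
\begin{equation}\label{eq:bern}
\PP(\|\bar X-\E X\|>\tau)\le2e^{-n\tau^2/(C_0B^2)}\qquad(0<\tau\le B).
\end{equation}
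The Marcinkiewicz--Zygmund inequality (symmetrization and the Khintchine--Kahane inequality \cite{LT}) says that
\begin{equation}\label{eq:mz}
\|\bar X-\E X\|_{L^q}\le C_0\sqrt{q/n}\,\|X\|_{L^q}\qquad(q\ge2).
\end{equation}
Write $g(x)$ for the minibatch estimator at $x$.

\begin{lemma}\label{lm:oracle}
(i) For each $x$, with probability at least $1-\delta/(6T)$,
\[
\|g(x)-\nabla f(x)\|^2\le\tfrac14\|\nabla f(x)\|^2+cG^2 .
\]
(ii) Suppose $\|\nabla f(z)\|\le\ep$, $H=\nabla^2f(z)$ and $\gamma:=-\lambda_{\min}(H)\ge\sqrt{L_H\ep}$. Let $x,x'$ lie within distance $S:=2lG/\gamma$ of $z$, and put $w=x'-x$. If the same minibatch is used at both points, then $g(x')-g(x)=Hw+b+m$, where $b$ is deterministic, $\E m=0$, and
\[
\|b\|\le\frac{3c\gamma}{l}\|w\|,\qquad
\E\|m\|^2\le\|(H+\gamma I)w\|^2+\frac{c^2\gamma^2}{l}\|w\|^2+\frac{c^2r^2}{G^2}\big(\|\nabla f(x)\|^2+\|\nabla f(x')\|^2\big).
\]
\end{lemma}

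\noindent\textbf{Preliminaries II: the iterates.} For the analysis, let the algorithm run forever. Let $\cF_t$ be generated by the draws in steps $0,\dots,t-1$, and write $\E_t=\E[\,\cdot\,|\cF_t]$. With $x_{-1}=x_0$, define the $\cF_t$-measurable \emph{energy}
\[
e_t=\|\nabla f(x_t)\|^2+\eta^{-2}\|x_t-x_{t-1}\|^2 .
\]
Call a time $t$ \emph{active} if $e_t+\dots+e_{t+j}>(j+1)G^2$ for some $j\in\{0,\dots,N\}$.

\begin{lemma}\label{lm:few}
With probability at least $1-2\delta/3$, at most $T/16$ of the times $t<T$ are active.
\end{lemma}

\begin{lemma}\label{lm:escape}
On the event that $x_t$ is not an $\ep$-local minimizer, $\PP(t\text{ is active}\mid\cF_t)\ge1/4$.
\end{lemma}

\noindent\textbf{Finishing the proof.}
\begin{proof}[Proof of Theorem~\ref{th:main}]
Put
\[
Y_t=\tfrac14\mathbf 1\{x_t\text{ is not an $\ep$-local minimizer}\}-\mathbf 1\{t\text{ is active}\}.
\]
This variable is $\cF_{t+N}$-measurable. Given $\cF_t$, it lies in an interval of length one, and $\E_tY_t\le0$ by Lemma~\ref{lm:escape}. Each residue class modulo $N$ contains at most $2T/N$ times $t<T$. By the Azuma--Hoeffding inequality, the sum of $Y_t$ over one class exceeds $T/(16N)$ with probability at most $e^{-T/(256N)}\le\delta/(3N)$. Hence $\sum_{t<T}Y_t\le T/16$ with probability at least $1-\delta/3$. When the event of Lemma~\ref{lm:few} also holds, at most $4(T/16+T/16)=T/2$ of the iterates fail to be $\ep$-local minimizers.
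\end{proof}

\subsection{Proofs of the Lemmas}

\begin{proof}[Proof of Lemma~\ref{lm:oracle}]
Assumptions~\ref{as:sgc} and \ref{as:tail} give
\begin{equation}\label{eq:mom}
\|\nabla F(x,\xi)\|_{L^q}\lesssim\sqrt{\rho q}\,\|\nabla f(x)\|\qquad(q\ge2).
\end{equation}
In (ii), take $b=\E[g(x')-g(x)]-Hw$. Then $\E\|m\|^2$ is $1/n_1$ times the variance of $X(x')-X(x)$. Since $L_H\ep\le\gamma^2$, we have $L_HS\le2c\gamma/l$. Put $D=\nabla F(x',\xi)-\nabla F(x,\xi)$. In cases b) and c), Lemma~\ref{lm:hess} at $z$ gives
\begin{equation}\label{eq:D}
\|D\|_{L^2}\le\|\nabla^2F(z,\xi)w\|_{L^2}+L_HS\|w\|\le\sqrt\rho\,\big(\|(H+\gamma I)w\|+5\gamma\|w\|\big).
\end{equation}

\emph{First-order oracle.} If $\nabla f(x)=0$, then $g(x)=0$ almost surely. Otherwise apply \eqref{eq:bern} with $\tau=\frac12\|\nabla f(x)\|$ and $B\asymp\sqrt\rho\|\nabla f(x)\|$. Since $n_1\ge C\rho p$, the failure probability is at most $2e^{-p}=\delta/(6T)$. This proves (i).

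For (ii), we have $\|b\|\le L_HS\|w\|$. In case a), SGC gives
\[
\E\|m\|^2\le\frac{2(\rho-1)}{n_1}\big(\|\nabla f(x)\|^2+\|\nabla f(x')\|^2\big),
\]
which is at most the last term of the claimed bound. In case b), \eqref{eq:D} and $n_1\ge C\rho l$ show that $\E\|m\|^2\le\|D\|_{L^2}^2/n_1$ is at most the sum of the first two terms.

\emph{Zeroth-order oracle.} Gaussian integration by parts gives $\E X(x)=\E\nabla f(x+\nu u)$. Taylor's formula gives
\[
X(x)=uu^\top\nabla F(x,\xi)+R(x),\qquad R(x)=\nu u\int_0^1(1-s)\,u^\top\nabla^2F(x+s\nu u,\xi)\,u\,ds .
\]
Hence $\|R(x)\|\le\nu L_G\|u\|^3$ and $\|R(x')-R(x)\|\le\nu L_H\|u\|^3\|w\|$. For $q\ge2$ and a fixed vector $a$, we have $\|u\|_{L^q}\le\sqrt{qd}$ and, by Cauchy--Schwarz, $\|uu^\top a\|_{L^q}\le2q\sqrt d\,\|a\|$.

With \eqref{eq:mom} and $\nu L_Gd\le cG$, these bounds yield $\|X(x)\|_{L^p}\lesssim p^{3/2}\sqrt{\rho d}\,(\|\nabla f(x)\|+cG)$. Now use \eqref{eq:mz}, $n_1\ge C\rho dp^4$ and Markov's inequality for the $p$-th moment. With probability at least $1-e^{-p}$,
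\[
\|g(x)-\E g(x)\|\le\tfrac14\big(\|\nabla f(x)\|+cG\big).
\]
The bias is at most $\nu L_G\sqrt d\le cG$. So $\|g(x)-\nabla f(x)\|\le\frac14\|\nabla f(x)\|+2cG$, and squaring gives (i).

For (ii), $\gamma\le L_G$ implies $\nu L_Hd\le cGL_H/L_G\le c\gamma/l$. Therefore $\|b\|\le L_H(S+\nu\sqrt d)\|w\|\le3c\gamma\|w\|/l$, and
\[
\|X(x')-X(x)\|_{L^2}\lesssim\sqrt d\,\big(\|D\|_{L^2}+\gamma\|w\|\big).
\]
The bound on $\E\|m\|^2$ follows from \eqref{eq:D} and $n_1\ge C\rho dl$, as in case b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:few}]
With probability at least $1-\delta/3$, the bound of Lemma~\ref{lm:oracle}(i) holds at every step $t<2T$. By the Chernoff bound for a chi-square variable, $\sum_{t<2T}\|\theta_t\|^2\le6Tdr^2$ except with probability $(3e^{-2})^{Td}\le\delta/3$. Assume both events.

Write $\nabla_t=\nabla f(x_t)$ and $h_t=g_t+\theta_t$. Since $\eta L_G\le1/2$,
\begin{align*}
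\frac{f(x_{t+1})-f(x_t)}{\eta}\le-\nabla_t^\top h_t+\tfrac14\|h_t\|^2
&=-\tfrac12\|\nabla_t\|^2-\tfrac14\|h_t\|^2+\tfrac12\|h_t-\nabla_t\|^2\\
&\le-\tfrac14\big(\|\nabla_t\|^2+\|h_t\|^2\big)+cG^2+\|\theta_t\|^2 .
\end{align*}
Summing and using \eqref{eq:par}, we get
\[
\sum_{t<2T}e_t\le\frac{4\Delta}{\eta}+8cTG^2+24Tdr^2\le\frac{TG^2}{16}.
\]
Take the first active time $t<T$ and an interval $[t,t+j]$, $j\le N$, on which the average energy exceeds $G^2$. Repeat with the first active time below $T$ that lies beyond this interval, and so on. The resulting intervals are disjoint, lie in $[0,2T)$, and cover all active times below $T$. Together they contain at most $G^{-2}\sum_{t<2T}e_t\le T/16$ times.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:escape}]
Condition on the past and relabel the current time as $0$. If $e_0>G^2$, then time $0$ is active. Otherwise $\|\nabla f(x_0)\|\le\ep$, so $H=\nabla^2f(x_0)$ has least eigenvalue $-\gamma<-\sqrt{L_H\ep}$. Let $v$ be a corresponding unit eigenvector, and put
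\[
k=\Big\lceil\frac{l}{\eta\gamma}\Big\rceil\le N,\qquad \lambda=1+\eta\gamma,\qquad A=\frac{I-\eta H}{\lambda},\qquad \beta_t=\eta\lambda^{-t-1}.
\]
Since $\eta\gamma\le\eta L_G\le1/2$, we have $k+1\le2l/(\eta\gamma)$ and $0\preceq A\preceq I$. Also $Av=v$.

\emph{The coupling.} Following \cite{JNGKJ}, let $(x_t')$ be the run with the same past and the same minibatches, but with perturbations $\theta_t-2(v^\top\theta_t)v$. The two runs have the same law. Let $e_t'$ be the energy of the second run. Let $\tau$ be the first $j$ at which $e_0+\dots+e_j$ or $e_0'+\dots+e_j'$ exceeds $(j+1)G^2$. If $\tau\le k$, then time $0$ is active for at least one run. So it suffices to prove $\PP(\tau\le k)\ge1/2$.

For $t\le k$ with $t<\tau$, Cauchy--Schwarz shows that $x_t$ and $x_t'$ are within $\eta(t+1)G\le S$ of $x_0$. Lemma~\ref{lm:oracle}(ii), applied conditionally on $\cF_t$, then gives for $w_t=x_t'-x_t$
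\[
w_{t+1}=(I-\eta H)w_t-\eta(b_t+m_t)+2\eta(v^\top\theta_t)v .
\]
Set $b_t=m_t=0$ for $t\ge\tau$, and define
\[
Z_t=2\sum_{j<t}\beta_j\,v^\top\theta_j,\qquad y_0=0,\quad y_{t+1}=Ay_t-\beta_t(b_t+m_t),\qquad a_t=Z_tv+y_t .
\]
Then $w_t=\lambda^ta_t$ for $t\le\min(\tau,k)$. The variable $Z_k$ is a centered Gaussian with variance $s^2=4r^2\sum_{t<k}\beta_t^2\ge\eta^2r^2$. We show that $y_k$ is small compared with $s$.

\emph{The recursion.} Let $t<\min(\tau,k)$. Since $\eta\gamma/l\le2/k$ and $(I-A)v=0$,
\[
\beta_t\|b_t\|\le\frac{6c}{k}\|a_t\|,\qquad
\frac{\beta_t^2\gamma^2}{l}\|w_t\|^2\le\frac1k\|a_t\|^2,\qquad
\beta_t(H+\gamma I)w_t=(I-A)a_t=(I-A)y_t .
\]
Put $\phi_t=c^2r^2G^{-2}\beta_t^2(e_t+e_t')\mathbf 1\{t<\tau\}$. Lemma~\ref{lm:oracle}(ii) and Young's inequality give
\begin{align*}
\E_t\|y_{t+1}\|^2&=\|Ay_t-\beta_tb_t\|^2+\beta_t^2\,\E_t\|m_t\|^2\\
&\le\Big(1+\frac1k\Big)\|Ay_t\|^2+(1+k)\frac{36c^2}{k^2}\|a_t\|^2+\|(I-A)y_t\|^2+\frac{c^2}{k}\|a_t\|^2+\phi_t\\
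&\le\Big(1+\frac1k\Big)\|y_t\|^2+\frac{73c^2}{k}\|a_t\|^2+\phi_t .
\end{align*}
The last step uses $A^2+(I-A)^2\preceq I$. The final bound also holds for $t\ge\tau$, where $y_{t+1}=Ay_t$.

By the definition of $\tau$, we have $\sum_{t\le j}(e_t+e_t')\mathbf 1\{t<\tau\}\le2(j+1)G^2$ for every $j$. Since $\beta_t$ decreases, summation by parts gives $\sum_{t<k}\phi_t\le2c^2r^2\sum_{t<k}\beta_t^2=c^2s^2/2$. Moreover $\E\|a_t\|^2\le2s^2+2\E\|y_t\|^2$, and $146c^2\le1$. Taking expectations and iterating, we obtain
\[
\E\|y_k\|^2\le(1+2/k)^k\cdot147c^2s^2\le s^2/900 .
\]

\emph{Conclusion.} We have $\PP(|Z_k|<s/2)<0.4$, and $\PP(\|y_k\|>s/4)<0.1$ by Chebyshev's inequality. So $\|a_k\|\ge s/4$ with probability at least $1/2$. Also $\lambda^k\ge2^{\eta\gamma k}\ge2^l$. On that event, $\tau>k$ would imply, by \eqref{eq:par},
\[
\tfrac14\sqrt{\ep/L_H}\le\tfrac14\,2^l\eta r\le\lambda^k\|a_k\|=\|w_k\|\le2S\le4c\sqrt{\ep/L_H},
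\]
which is false. Hence $\PP(\tau\le k)\ge1/2$.
\end{proof}

\section{Proof of Proposition~\ref{pr:ex}}

Write $x=(y,z,q)\in\R\times\R\times\R^{d-2}$, start at $x_0=0$, and put $\mu=\ep^{1.05}$ and $\omega=\ep^{0.85}$. Fix a smooth function $\chi$ supported in $[-1,1]^2$ with $\chi(s,s')=s^2/2$ on $[-\frac12,\frac12]^2$. Let $\xi$ be a uniform random sign, and define
\[
f(x)=8\ep^{3/2}\cos\frac{y}{2\sqrt\ep}+K\sin\frac{\mu z}{K}+\frac12\|q\|^2,\qquad
F(x,\xi)=f(x)+\xi\,\mu\omega\,\chi\Big(\frac y\omega,\frac{\mu z}{K}\Big).
\]
For small $\ep$, Assumption~\ref{as:f} holds with $L_G=L_H=1$, and $\Delta=16\ep^{3/2}+K$. The gradient noise has a deterministic norm, so Assumption~\ref{as:tail} holds. Since $\mu\omega\le K$, this norm is at most $\mu\max\|\nabla\chi\|$. It vanishes unless $|\mu z/K|\le1$, and there $\|\nabla f\|\ge\mu/2$. So SGC holds with an absolute constant $\rho$.

Let $\tau$ be the exit time from the region $\{|y|\le\omega/2,\ |z|\le K/(2\mu)\}$. This region contains no $\ep$-local minimizer, because $\partial_y^2f<-\sqrt\ep$ on it. For $t<\tau$,
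\[
y_{t+1}=(1+\kappa_t)y_t-\eta\theta_{t,1},\qquad |z_{t+1}-z_t|\le\mu+|\theta_{t,2}|,
\]
where $|\kappa_t|\le\frac12$, $\E_t\kappa_t\le2\eta\sqrt\ep$, and $\E_t\kappa_t^2\ge\eta^2(\mu/\omega)^2/n_1\ge\eta\ep^{0.45}$. For $|\kappa|\le\frac12$, Taylor's formula gives $(1+\kappa)^{0.9}\le1+0.9\kappa-\kappa^2/40$. Hence $\E_t(1+\kappa_t)^{0.9}\le1$ for small $\ep$. Since $|\cdot|^{0.9}$ is subadditive, we get $\E|y_{T\wedge\tau}|^{0.9}\le Tr^{0.9}$. Also $\E|z_{T\wedge\tau}|\le T(\mu+r)$. By Markov's inequality,
\[
\PP(\tau\le T)\le T\Big[\Big(\frac{2r}{\omega}\Big)^{0.9}+\frac{2\mu(\mu+r)}{K}\Big].
\]
In setting (i), this is at most $2\ep^{0.035}+4\ep^{0.05}=o(1)$. It is also $o(1)$ in setting (ii) when $r\le\ep^4$.

It remains to treat setting (ii) with $r>\ep^4$. For $t\ge1$, the vector $q_t$ is a centered isotropic Gaussian whose coordinates have variance at least $\eta^2r^2$. Also $\eta\ge\ep^{0.05}$. So, except with probability $Te^{-\Omega(d)}=o(1)$,
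\[
\|\nabla f(x_t)\|\ge\|q_t\|\ge\tfrac12\eta r\sqrt d>\ep\qquad\text{for all }1\le t\le T .
\]
Finally, $x_0$ lies in the region above, so it is not an $\ep$-local minimizer either. \qed

\end{document}
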